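# The Kernel Noise of Deep Ensembles Dominates a Tempered Bayesian Posterior Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

The members of a wide deep ensemble disagree because they start from different functions and because they have different neural tangent kernels. The second source, kernel noise, can be isolated in practice and detects unfamiliar inputs on some datasets, but what it measures has remained unknown. We prove that in deep networks with ReLU-like activations it contains a Bayesian posterior variance. For $N$ training points and large width $h$, the variance due to kernel noise is at least $cN/h$ times the posterior variance of the tangent kernel Gaussian process with maximum likelihood amplitude. The constant $c$ does not depend on the training inputs, the labels, the test input, $N$ or the dimension. For activations such as the ELU, the bound survives non-linear training. For linearly trained ReLU networks with two hidden layers and separated inputs, it holds up to logarithms at width nearly linear in $N$. As a consequence, rescaled disagreement gives error bars that are valid on average along arbitrary sequences of separated inputs and bounded labels. Depth is essential: with one hidden layer the bound is false.

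## 1 Introduction

A common way to decide whether a neural network should be trusted on an input is to train several copies and check whether they agree [1]. Nothing in this procedure asks the copies to disagree where they are wrong, and the reason it works is still debated.

The usual explanation is that ensembles approximate Bayesian inference. At infinite width, where training is governed by the neural tangent kernel (NTK) [2, 3], the ensemble is in general not a posterior, and its variance does not depend on the labels. A posterior can be recovered by changing the procedure [4, 5]. For random feature models with Gaussian features, the ensemble variance is proportional to a Gaussian process variance [6, 7]. Dern, Cunningham and Pleiss [7] show that this identity depends on Gaussianity, and argue that ensemble variance generally reflects sensitivity to capacity rather than a conventional uncertainty.

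Kobayashi, Vilimelis Aceituno and von Oswald [8] separated the variance of finite-width ensembles into functional noise and kernel noise. Subtracting the initial function from each member leaves only the latter. They derived its leading term for one hidden layer, extended it informally to deeper networks, and found that its out-of-distribution (OOD) performance varies strongly with the data. Their treatment of non-linear training assumes a conjectured bound on the drift of the NTK. Later work computes finite-width fluctuations by methods from physics [9, 10] and proves a central limit theorem for smooth activations [11]. These results describe the variance on a given dataset. They do not bound it below in terms of what the data leave undetermined, which is what an uncertainty guarantee requires.

We prove such a bound. The mechanism is absent from shallow models. In a deep network, the signal backpropagated to an early layer is a random field over inputs, and it is as rough as the NTK itself. Training reveals this field only at the training inputs.

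Our contributions are as follows.

- We show that kernel noise contains an independent Gaussian component whose variance is a constant times $N/h$ times an empirical Bayes posterior variance. The constant is uniform over all datasets and dimensions (Theorem 2.3). A version holds at nearly linear width (Theorem 2.4).
- We show that this component survives non-linear training, without assuming anything about the drift of the NTK (Theorem 2.5).
- We derive error bars that need no distributional assumptions (Corollary 3.1), and show that one hidden layer can be overconfident by an unbounded factor (Proposition 3.2).

## 2 Kernel noise and its relation to the posterior

We use the parametrization of [8], with $L-1$ hidden layers of width $h$:

$$z^1=\sqrt{2/d}\,W^1x+b^1,\qquad u^l=\phi(z^l),\qquad z^{l+1}=\sqrt{2/h}\,W^{l+1}u^l+b^{l+1},\qquad f=z^L\in\mathbb R .$$

The initial parameters $\theta_0$ are independent standard Gaussians. Inputs lie on the sphere $2\|x\|^2/d=\gamma>0$, and $\rho$ denotes the cosine of the angle between two inputs. The training inputs $\mathcal X=(x_1,\dots,x_N)$ and the test input $x_0$ are distinct, and $\mathcal Y\in\mathbb R^N$ holds the labels. A subscript $i$ means evaluation at $x_i$. Inputs are *$\Delta$-separated*, for $0<\Delta\le1$, if $\rho\le1-\Delta$ for every pair.

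**Assumption 2.1.** The activation is continuous, with $\phi(z)=z$ for $z\ge0$. On $(-\infty,0]$ it is smooth, each of its derivatives is bounded, and $0\le\phi'\le1$. Some derivative jumps at $0$, and $q\ge1$ is the lowest order that does. Either $L\ge4$, or $L=3$ and $\gamma<1$.

The ReLU and leaky ReLU have $q=1$. The ELU has $q=2$.

The infinite-width kernels are functions of $\rho$. Let $K^1=1+\gamma\rho$, and for a centered Gaussian pair $(Z,Z')$ with covariance kernel $K^l$ put

$$K^{l+1}=1+2\,\mathbb E[\phi(Z)\phi(Z')],\qquad D^l=2\,\mathbb E[\phi'(Z)\phi'(Z')].$$

The backward kernels and the NTK are

$$B^l=\prod_{m=l}^{L-1}D^m,\qquad \Theta=\sum_{l=1}^LK^lB^l .$$

A kernel and its Gram matrix share a symbol, and $\|a\|_\Theta^2=a^\top\Theta a$. The empirical NTK at initialization is $\hat\Theta$. Define

$$\mu(x)=\Theta(x,\mathcal X)\Theta(\mathcal X,\mathcal X)^{-1}\mathcal Y,\qquad R=\mathcal Y^\top\Theta(\mathcal X,\mathcal X)^{-1}\mathcal Y,$$

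$$\sigma^2(x)=\Theta(x,x)-\Theta(x,\mathcal X)\Theta(\mathcal X,\mathcal X)^{-1}\Theta(\mathcal X,x).$$

For a Gaussian process prior with covariance proportional to $\Theta$, the maximum likelihood amplitude is $R/N$ [12]. The resulting posterior has mean $\mu$ and variance

$$\mathbb V^{\rm Bayes}(x)=\sigma^2(x)\,R/N .$$

We write $\mathbb V[F]=\inf_a\mathbb E(F-a)^2\in[0,\infty]$ for the variance over initialization. The empirical mean and unbiased empirical variance of $M$ independent members are $\bar f$ and $\hat{\mathbb V}$.

### 2.1 Predictive distribution of *linearly trained* ensembles

The centered, linearly trained model is

$$f^{\text{lin-c}}(x)=\langle\nabla_\theta f(x,\theta_0),\dot\theta\rangle=\hat\Theta(x,\mathcal X)\hat\alpha,\qquad \dot\theta=\sum_{i=1}^N\hat\alpha_i\nabla_\theta f(x_i,\theta_0).$$

We allow any training rule for which $\hat\alpha$ is a measurable function of $\hat\Theta(\mathcal X,\mathcal X)$ and $\mathcal Y$, and converges in probability to a deterministic $\alpha$. This covers early stopping, ridge penalties and the logistic loss. *Interpolation*, meaning training to convergence on the mean squared error (MSE), gives $\hat\alpha=\hat\Theta(\mathcal X,\mathcal X)^{-1}\mathcal Y$ and $\|\alpha\|_\Theta^2=R$. We set $\hat\alpha=0$ if the inverse does not exist.

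We start from an identity that is exact at every width. Let $\delta^l=\sqrt h\,\partial f/\partial z^l$, and let $\dot u_0^l$ be the derivative of $u^l_0$ in the direction $\dot\theta$.

**Proposition 2.2.** *Fix $1\le l\le L-2$. Let $P$ and $\Pi$ be the orthogonal projections onto $\operatorname{span}(u_0^l,\dots,u_N^l)$ and $\operatorname{span}(\delta_1^{l+1},\dots,\delta_N^{l+1})$. There is a $\sigma$-algebra $\mathcal F_l$ given which $f^{\text{lin-c}}(x_0)$ is Gaussian with variance $\tau_l^2/h$, where*

$$\tau_l^2=2\cdot\frac{\|(I-\Pi)\delta_0^{l+1}\|^2}{h}\cdot\|(I-P)\dot u_0^l\|^2. \tag{1}$$

The first norm measures how new the backward signal of $x_0$ is. The second measures how far training moves the features of $x_0$. Our main result shows that the first controls $\sigma^2(x_0)$ and that the second controls the norm of the *entire* learned function, wherever $x_0$ lies.

**Theorem 2.3.** *Under Assumption 2.1 there is $c>0$, depending only on $\phi$, $L$ and $\gamma$, with the following property. Fix any $d$, $N$, inputs, labels and training rule, and let $v=c\,\sigma^2(x_0)\|\alpha\|_\Theta^2$. As $h\to\infty$, on an extended probability space,*

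$$f^{\text{lin-c}}(x_0)=A_h+\sqrt{v/h}\;Z_h+o_p(h^{-1/2}), \tag{2}$$

*where $Z_h\sim\mathcal N(0,1)$ is independent of $A_h$. Consequently, for $M\ge2$ and $s\ge0$,*

$$\liminf_{h\to\infty}h\,\mathbb V[f^{\text{lin-c}}(x_0)]\ge v,\qquad \limsup_{h\to\infty}\mathbb P\big(h\hat{\mathbb V}(x_0)\le s\big)\le\mathbb P\Big(\frac{v\,\chi^2_{M-1}}{M-1}\le s\Big). \tag{3}$$

*For interpolation, $v=cN\,\mathbb V^{\rm Bayes}(x_0)$.*

Up to a constant, the ensemble is therefore at least as uncertain as the posterior at temperature $N/h$. Unlike functional noise, kernel noise adapts its amplitude to the difficulty of the labels. It also has no blind spots, since $\sigma^2(x_0)>0$ off the training set.

The factor $N/h$ is small when $h\to\infty$ with the data fixed. The next result reaches widths at which it is not.

**Theorem 2.4.** *Let $\phi$ be the ReLU, $L=3$ and $\gamma<1$, and train by interpolation. There are $c,C>0$, depending only on $\gamma$, such that the following holds. If $x_0,\dots,x_N$ are $\Delta$-separated, $h\ge3$ and $h\ge CN(\log h/\Delta)^7$, then with probability at least $1-C/h$,*

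$$\tau_1^2\ge c\,\sigma^2(x_0)R/\log^4h.$$

*In particular,*

$$\mathbb V[f^{\text{lin-c}}(x_0)]\ge\frac{cN}{2h\log^4h}\,\mathbb V^{\rm Bayes}(x_0).$$

For fixed $\Delta$ and the smallest admissible width, the raw ensemble variance is thus at least the posterior variance divided by a power of $\log N$.

### 2.2 Predictive distribution of *non-linearly trained* ensembles

Now train $f^{\text{gd-c}}(x)=f(x,\theta_t)-f(x,\theta_0)$ by gradient flow on all parameters. As in [8], we require $\phi'$ to be Lipschitz.

**Theorem 2.5.** *Let Assumption 2.1 hold with $q\ge2$. Train either to convergence on the MSE, or for a fixed time on a loss of the training outputs with Lipschitz gradient. Then the NTK along the flow satisfies*

$$\sup_t\|\hat\Theta_{\theta_t}-\hat\Theta_{\theta_0}\|=o_p(h^{-1/2}),$$

*and $f^{\text{gd-c}}(x_0)=f^{\text{lin-c}}(x_0)+o_p(h^{-1/2})$. Hence (2) and (3) hold for $f^{\text{gd-c}}$ with the same constant $c$.*

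## 3 Kernel noise as an error bar

### 3.1 Guarantees under arbitrary distribution shift

**Corollary 3.1.** *Consider ensembles of $M\ge3$ interpolating members, in the setting of Theorem 2.3 or 2.5. There is $C$, depending only on $\phi$, $L$ and $\gamma$, such that the following hold for all $t>0$.*

*(a) Suppose $\mathcal Y=f^*(\mathcal X)\ne0$ for some $f^*$ in the reproducing kernel Hilbert space $\mathcal H$ of $\Theta$. At every test input,*

$$\limsup_{h\to\infty}\mathbb P\Big(|f^*(x_0)-\bar f(x_0)|>t\sqrt{h\hat{\mathbb V}(x_0)}\Big)\le\frac C{t^2}\Big(\frac{\|f^*\|_{\mathcal H}^2}{R}-1\Big).$$

*(b) Let $(x_n,y_n)_{1\le n\le N+1}$ be any sequence with $\Delta$-separated inputs, $|y_n|\le1$ and $|y_1|=1$. Let $\bar f_n$ and $\hat{\mathbb V}_n$ be the mean and variance at $x_{n+1}$ of an ensemble trained on the first $n$ pairs. Then*

$$\limsup_{h\to\infty}\frac1N\sum_{n=1}^N\mathbb P\Big(|y_{n+1}-\bar f_n|>t\sqrt{h\hat{\mathbb V}_n/n}\Big)\le C\Big(\frac1{t^2}+\frac1N\Big)\log\frac{2N}\Delta .$$

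Part (b) assumes neither a target function nor a sampling distribution.

### 3.2 Does one hidden layer suffice?

With one hidden layer, $\partial f/\partial u^1$ does not depend on the input, and the mechanism of Proposition 2.2 disappears. So does the conclusion.

**Proposition 3.2.** *Let $\phi$ be the ReLU, $L=2$, $d\ge2$ and $\gamma>0$. For every small $\varepsilon>0$ there are two training points, nonzero labels and a test input for which, under interpolation, $\sqrt h\,(f^{\text{lin-c}}(x_0)-\mu(x_0))$ converges in law to a centered Gaussian with variance at most $C_\gamma\,\varepsilon\,\sigma^2(x_0)R$.*

Thus Theorem 2.3 fails for $L=2$ with every $c>0$. Negative conclusions drawn from shallow models need not carry over to deep ensembles.

## 4 Conclusion

In a deep network, kernel noise contains a tempered posterior variance whose amplitude is fitted to the labels. This gives a reason to trust ensemble disagreement that does not depend on how test inputs are generated.

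Our bounds are one-sided. They limit overconfidence, but other components of the variance may make an ensemble conservative. The inputs lie on a sphere and training is in the kernel regime. The non-linear result excludes the ReLU, and the comparison with the posterior excludes smooth activations such as the softplus. Nearly linear width is established only in the setting of Theorem 2.4.

## A Appendix

### A.1 Notation and limits at initialization

Products of vectors are coordinatewise, and $\circ$ is the entrywise product of matrices. With $g^l=\sqrt h\,\partial f/\partial u^l$,

$$g^{L-1}=\sqrt2\,(W^L)^\top,\qquad \delta^l=\phi'(z^l)g^l,\qquad g^l=\sqrt{2/h}\,(W^{l+1})^\top\delta^{l+1}.$$

Put $\hat K^1=K^1$, $\hat K^{l+1}_{ij}=1+2\langle u_i^l,u_j^l\rangle/h$, $\hat B^l_{ij}=\langle\delta_i^l,\delta_j^l\rangle/h$ for $l<L$, and $\hat B^L_{ij}=1$. Then $\hat\Theta=\sum_l\hat K^l\circ\hat B^l$.

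A *program vector* is built from the $z_i^1$, the hidden biases and $(W^L)^\top$ by a fixed finite sequence of operations. Each operation is a polynomially bounded coordinatewise map, or multiplication by $W^l/\sqrt h$ or its transpose, $1<l<L$. We use two results of Yang.

**(F1)** [13, Theorem 2.10] For finitely many program vectors, the average over coordinates of any polynomially bounded function of them converges in probability to its expectation under a deterministic limit law.

**(F2)** [14] Suppose the matrices act only on vectors that do not depend on $W^L$, and the transposes act only on vectors linear in $W^L$. In the limit law, the products $Sy$ with a given normalized matrix or transpose $S$ are jointly centered Gaussian, with $\operatorname{Cov}(Sy,Sy')=\mathbb E[yy']$. These families are independent of each other and of the initial vectors, a matrix and its transpose counting as different.

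In particular, $z^l$ and $g^l$ are asymptotically independent Gaussians with covariances $K^l$ and $2B^{l+1}$. Hence $\hat K^l\to K^l$, $\hat B^l\to B^l$ and $\hat\Theta\to\Theta$ in probability.

### A.2 Proof of Proposition 2.2

We use Gaussian conditioning, as in [15]. Write $W=W^{l+1}$. Let $\mathcal G$ be generated by $WP$ and all parameters other than $W$. It determines the forward passes at $x_0,\dots,x_N$, the vectors $\delta_i^m$ for $m>l$, and $\Pi$. Given $\mathcal G$, the matrix $W(I-P)$ has the law of $\tilde W(I-P)$ for an independent standard Gaussian matrix $\tilde W$.

Let $\mathcal F_l$ be generated by $\mathcal G$ and $\Pi W$. Given $\mathcal F_l$, the matrix $(I-\Pi)W(I-P)$ has the law of $(I-\Pi)\tilde W(I-P)$. Moreover, $\mathcal F_l$ determines $g_1^l,\dots,g_N^l$. It therefore determines all training gradients, $\hat\alpha$, $\dot\theta$ and $\dot u_0^l$.

The layers above $l$ contribute an $\mathcal F_l$-measurable term to $\langle\nabla_\theta f(x_0),\dot\theta\rangle$. By the chain rule, the remaining layers contribute

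$$h^{-1/2}\langle g_0^l,\dot u_0^l\rangle=\frac{\sqrt2}{h}\,(\delta_0^{l+1})^\top W\dot u_0^l .$$

This is conditionally Gaussian with variance $\tau_l^2/h$. ∎

### A.3 Dimension-free comparison of kernels

In this subsection, constants depend only on $\phi$, $L$ and $\gamma$. Put

$$p=q+\tfrac12,\qquad\omega_k=(1+k)^{-p},\qquad\Omega(\rho)=\sum_{k\ge0}\omega_k\rho^k .$$

Let $\mathcal A$ be the set of power series with coefficients $O(\omega_k)$. Since $p>1$, it is closed under products. Each $\rho^k$ is a positive semidefinite kernel. A coefficientwise inequality between series therefore gives the same inequality between their Gram matrices in the semidefinite order, in every dimension.

Results related to Lemma A.2 appear in [16–18]. We prove the form we need.

**Lemma A.1.** *Let $\pi$ be a probability generating function with $\pi_0,\pi_1>0$ and $\pi_k=O(k^{-p-1})$. Let $s\in\{p,p+1\}$, and let $a_n\ge0$ satisfy $a_n+a_{n+1}\asymp n^{-s}$ for large $n$. Then the coefficients $b_k$ of $\sum_na_n\pi(\rho)^n$ satisfy $b_k\asymp(1+k)^{-s}$ for all $k\ge0$.*

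*Proof.* Let $S_n=\xi_1+\dots+\xi_n$ be a random walk with step law $\pi$. Then $b_k=\sum_na_n\mathbb P(S_n=k)$, and $\sum_n\mathbb P(S_n=k)\le U:=1/(1-\pi_0)$.

*Upper bound.* The terms with $n>k$ contribute $O(k^{-s})$. For $n\le k$, the probability that $S_n=k$ and some step is at least $k/2$ is $O(nk^{-p-1})$. These events contribute $O(k^{-p-1}\sum_{n\le k}n^{1-s})=O(k^{-s})$.

If $S_n=k$ and all steps are below $k/2$, then $\sum_{i\ne j}\xi_i\xi_j\ge k^2/2$. Let $r=(p+1)/2\in(1,p)$. By Jensen's inequality and exchangeability, this event has probability at most

$$C(n/k)^{p+1}\,\mathbb E\big[(\xi_1\xi_2)^r\mathbf 1\{S_n=k\}\big].$$

Since $a_n(n/k)^{p+1}\le Ck^{-s}$, these events contribute at most $Ck^{-s}U(\mathbb E\xi_1^r)^2=O(k^{-s})$.

*Lower bound.* Since $\mathbb P(S_{n+1}=k)\ge\pi_0\mathbb P(S_n=k)$,

$$(1+\pi_0^{-1})\,b_k\ge\sum_n(a_n+a_{n+1})\,\mathbb P(S_n=k).$$

By the discrete renewal theorem, $\sum_n\mathbb P(S_n=k)\to1/\mathbb E\xi_1$ as $k\to\infty$. Each fixed term tends to zero. The terms with $n\ge n_k:=\lceil2k/\mathbb E\xi_1\rceil$ sum to at most $U\,\mathbb P(S_{n_k}\le k)\to0$. Hence $b_k\ge ck^{-s}$ for large $k$. Every $b_k$ is positive, because $\mathbb P(S_n=k)>0$ for $n\ge k$. ∎

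**Lemma A.2.** *For $1\le l\le L-1$, the coefficients of $K^{l+1}-1$ are $\asymp(1+k)^{-p-1}$, and those of $D^l$, $B^l$ and $\Theta$ are $\asymp\omega_k$. On $n$ inputs that are $\Delta$-separated, all these kernels have smallest eigenvalue at least $c(\Delta/\log 2n)^{p+1}$.*

*Proof.* Let $v_l=K^l(1)$, $\pi=K^l/v_l$ and $\psi(t)=\phi(\sqrt{v_l}\,t)$, and let $G$ be standard Gaussian. The Hermite expansion gives

$$K^{l+1}=1+2\sum_na_n\pi^n,\qquad D^l=\frac2{v_l}\sum_n(n+1)a_{n+1}\pi^n,\qquad a_n=\frac{(\mathbb E[\psi(G)\mathrm{He}_n(G)])^2}{n!}. \tag{4}$$

Let $J_j$ be the jump of $\psi^{(j)}$ at $0$. Integrating by parts $q+2$ times on each half-line gives

$$\mathbb E[\psi\,\mathrm{He}_n]=\frac{J_q\mathrm{He}_{n-q-1}(0)+J_{q+1}\mathrm{He}_{n-q-2}(0)}{\sqrt{2\pi}}+\mathbb E[\psi^{(q+2)}\mathrm{He}_{n-q-2}].$$

The ratio $|\mathrm{He}_m(0)|/\sqrt{m!}$ is $\asymp m^{-1/4}$ for even $m$ and zero for odd $m$. After division by $\sqrt{n!}$, the $J_q$ term has size $\asymp n^{-q/2-3/4}$ for every second $n$ and vanishes otherwise. The other terms are $O(n^{-q/2-1})$. Thus $a_n+a_{n+1}\asymp n^{-p-1}$.

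Lemma A.1 now gives the claims for $K^{l+1}$ and $D^l$, by induction on $l$. The series $B^l$ and $\Theta$ lie in $\mathcal A$, and each dominates a positive multiple of $D^{L-1}$ coefficientwise.

Finally, let $k=\lceil2\Delta^{-1}\log2n\rceil$. The Gram matrix of $((1+\rho)/2)^k$ has unit diagonal and other entries in $[0,1/(2n)]$, so it dominates $I/2$. This polynomial has degree $k$ and coefficients at most $1$. Each kernel above dominates $c(1+k)^{-p-1}$ times it. ∎

For a series $\psi$ and $a\in\mathbb R^N$, let $\psi a$ be the vector with entries $\psi(\rho(x_0,x_i))\,a_i$. Define

$$m_1=D^1K^1,\qquad m_2=D^2(K^2+m_1).$$

These series will describe how strongly a training point moves the features of $x_0$. The next lemma says that no choice of coefficients can make the movements cancel.

**Lemma A.3.** *For $\psi\in\mathcal A$ we have $\|\psi a\|_\Theta\le C_\psi\|a\|_\Theta$. Moreover,*

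$$\|a\|_\Theta\le C\max\big(\|m_1a\|_\Theta,\|m_2a\|_\Theta\big),$$

*and $\|a\|_\Theta\le C\|m_1a\|_\Theta$ if $\gamma<1$.*

*Proof.* By Lemma A.2 we may replace $\Theta$ by $\Omega$. Let $e_i=x_i/\|x_i\|$, and let $y_i=\psi(\rho(x_0,x_i))$. By Cauchy–Schwarz,

$$\Big(\sum_ia_iy_i\Big)^2=\Big(\sum_k\psi_k\Big\langle e_0^{\otimes k},\sum_ia_ie_i^{\otimes k}\Big\rangle\Big)^2\le\Big(\sum_k\frac{\psi_k^2}{\omega_k}\Big)\|a\|_\Omega^2 .$$

So $yy^\top\preceq C\Omega$. The Schur product theorem gives $(yy^\top)\circ\Omega\preceq C\,\Omega\circ\Omega\preceq C'\Omega$, which is the first claim.

Next we show $1/D^l\in\mathcal A$. Since $0\le\phi'\le1$ and $\mathbb E\phi'\ge1/2$,

$$D^l(1)=2\,\mathbb E\phi'^2\le4(\mathbb E\phi')^2<2D^l(0).$$

The last step follows from (4) and $K^l(0)>0$. Hence $D^l=D^l(0)(1+w)$, where $w\in\mathcal A$ has nonnegative coefficients and $w(1)<1$. Among $n$ indices summing to $k$, one is at least $k/n$. The $k$-th coefficient of $w^n$ is therefore at most $Cn^{p+1}w(1)^{n-1}\omega_k$, and $\sum_n(-w)^n\in\mathcal A$.

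If $\gamma<1$, then $1/K^1\in\mathcal A$, so $1/m_1\in\mathcal A$. Apply the first claim to $a=m_1^{-1}(m_1a)$.

For general $\gamma$, (4) and Lemma A.1 give $K^2=\kappa+K^1E$ with a constant $\kappa\ge1$ and $E\in\mathcal A$. Hence

$$\kappa=\frac1{D^2}\,m_2-\Big(1+\frac E{D^1}\Big)m_1 .$$

Multiply $a$ by this identity and apply the first claim to both terms. ∎

### A.4 Proof of Theorem 2.3

Assume $\alpha\ne0$, as otherwise there is nothing to prove. By Lemma A.3 and Assumption 2.1, choose $l\in\{1,2\}$ with $l\le L-2$ and $\|m_l\alpha\|_\Theta\ge c\|\alpha\|_\Theta$. Write $B=B^{l+1}$. We bound the two factors in (1).

*The backward factor.* By Lemma A.2, $B$ is positive definite and $B\succeq c\Theta$. Minimizing over $r\in\mathbb R^{N+1}$,

$$\frac{\|(I-\Pi)\delta_0^{l+1}\|^2}h=\min_{r_0=1}r^\top\hat B^{l+1}r\ \longrightarrow\ \min_{r_0=1}r^\top Br\ \ge\ c\,\sigma^2(x_0). \tag{5}$$

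*The feature factor.* We have $\dot u^l=\phi'(z^l)\dot z^l$, where

$$\dot z_j^l=h^{-1/2}\sum_i\hat\alpha_i\hat K^l_{ij}\,\delta_i^l+\sqrt{2/h}\,W^l\dot u_j^{l-1}, \tag{6}$$

and the last term is absent for $l=1$. In particular, $\|\dot u_0^l\|=O_p(1)$. We claim that

$$h^{-1/2}\langle g_j^l,\dot u_0^l\rangle\to\sum_iB_{ji}\,(m_l\alpha)_i\qquad(1\le j\le N). \tag{7}$$

By (F2), $h^{-1}\langle\phi'(z_0^l)g_j^l,\delta_i^l\rangle\to D^l_{0i}B_{ji}$. The first term of (6) thus contributes $\sum_i\alpha_iK^l_{0i}D^l_{0i}B_{ji}$, which proves (7) for $l=1$.

For $l=2$, the second term contributes

$$\sum_i\hat\alpha_iK^1_{0i}\,h^{-1}\langle\phi'(z_0^1)\tilde g_j,\delta_i^1\rangle,\qquad \tilde g_j=\sqrt{2/h}\,(W^2)^\top\big(\phi'(z_0^2)g_j^2\big).$$

By (F2), the pair $(\tilde g_j,g_i^1)$ is asymptotically independent of $z^1$, with covariance $2D^2_{0i}B_{ji}$. The limit is $\sum_i\alpha_iK^1_{0i}D^1_{0i}D^2_{0i}B_{ji}$, which completes (7).

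Let $\zeta=m_l\alpha$ and $\bar g=h^{-1/2}\sum_j\zeta_jg_j^l$. Then

$$\|\bar g\|^2\to2\|\zeta\|_B^2,\qquad\langle\bar g,\dot u_0^l\rangle\to\|\zeta\|_B^2.$$

Also $\|P\bar g\|\to0$. Indeed, $\langle u_i^l,g_j^l\rangle/h\to0$, and the Gram matrix of the $u_i^l/\sqrt h$ tends to the positive definite matrix $(K^{l+1}-1)/2$. Cauchy–Schwarz gives

$$\|(I-P)\dot u_0^l\|^2\ge\tfrac12\|\zeta\|_B^2-o_p(1)\ge c\|\alpha\|_\Theta^2-o_p(1).$$

Together with (5), this shows $\tau_l^2\ge v-o_p(1)$, with a constant depending only on $\phi$, $L$ and $\gamma$.

*Conclusion.* Given $\mathcal F_l$, split the centered Gaussian of Proposition 2.2 into independent parts with variances $\min(\tau_l^2,v)/h$ and $(\tau_l^2-v)_+/h$. Absorbing the second part and the conditional mean into $A_h$ gives (2).

Anderson's inequality states that translating a centered Gaussian vector cannot increase the probability of a symmetric convex set. Sublevel sets of the empirical variance are symmetric and convex. Conditioning on the $M$ copies of $A_h$ gives the second part of (3). Likewise, for any constants $a_h$,

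$$\liminf_h\mathbb P\big(h(f^{\text{lin-c}}(x_0)-a_h)^2>s\big)\ge\mathbb P(v\chi_1^2>s).$$

Integrating over $s$ and applying Fatou's lemma gives the first part. ∎

### A.5 Proof of Theorem 2.4

Assume $\mathcal Y\ne0$. Constants depend only on $\gamma$, and each estimate below holds with probability at least $1-C/h$. By Lemma A.2, the matrices $K^2,K^3,D^1,D^2,\Theta$ all dominate $\lambda I$ with $\lambda=c(\Delta/\log h)^{5/2}$. Put

$$\epsilon=\log h\,\sqrt{N/(\lambda h)}.$$

The width condition makes $\epsilon\log h/\Delta$ smaller than any prescribed constant.

Let $y_1,\dots,y_h$ be independent vectors of dimension at most $2N+2$, whose coordinates have sub-Gaussian norm $O(1)$. Let $\hat A=h^{-1}\sum_ky_ky_k^\top$ and $A=\mathbb E\hat A$. Then

$$-C\epsilon(A+\lambda I)\preceq\hat A-A\preceq C\epsilon(A+\lambda I). \tag{8}$$

This is the matrix Bernstein inequality [19] for the vectors $(A+\lambda I)^{-1/2}y_k$, after truncation at $\|y_k\|^2\le CN\log h$.

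**Step 1: the kernels.** Let $\hat D^l_{ij}=2\langle\phi'(z_i^l),\phi'(z_j^l)\rangle/h$. By (8), $\hat K^2$ and $\hat D^1$ lie within factors $1\pm C\epsilon$ of $K^2$ and $D^1$ in the semidefinite order. By scalar concentration, their entries have errors $O(\sqrt{\log h/h})$.

Consider a Gram matrix with bounded entries that dominates $c\lambda I$. Multiplying a vector by a diagonal matrix of size $O(\sqrt{\log h/h})$ multiplies its norm for that Gram matrix by at most $C\epsilon$. Hence the correlation matrix $\hat\Psi$ of $\hat K^2$ lies within factors $1\pm C\epsilon$ of the correlation matrix $\Psi$ of $K^2$.

The off-diagonal entries of $\Psi$ lie in $[0,1-c\Delta]$, since the linear coefficient of $K^2$ is positive. Testing on differences of coordinate vectors gives the same for $\hat\Psi$. For $n\ge C\log h/\Delta$, both entrywise powers $\Psi^{\circ n}$ and $\hat\Psi^{\circ n}$ therefore lie between $I/2$ and $3I/2$. For smaller $n$, the Schur product theorem puts them within factors $(1\pm C\epsilon)^n$ of each other. They are thus within a factor $3$ for every $n$.

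Given the first layer, the neurons of the second layer are independent with covariance $\hat K^2$. The Hermite expansion, the homogeneity of the ReLU and (8) now give

$$\hat B^2\asymp\hat D^2\asymp D^2\asymp\Theta,\qquad\hat K^3\preceq C\Theta$$

in the semidefinite order. In particular, the backward factor in (1) is at least $c\sigma^2(x_0)$. Also $\hat\Theta\succeq\hat B^2$ is invertible.

**Step 2: the size of $\hat\alpha$.** The terms $\hat K^3$ and $\hat K^2\circ\hat B^2$ contribute at most $CR$ to $\alpha^\top\hat\Theta\alpha$. The remaining term $\alpha^\top(K^1\circ\hat B^1)\alpha$ is a nonnegative quadratic form in $W^3$. Its mean over $W^3$ is at most

$$\max_{j,k}(W^2_{jk})^2\cdot\alpha^\top(K^1\circ\hat D^1\circ\hat D^2)\alpha\le CR\log h .$$

A nonnegative Gaussian quadratic form exceeds $C\log h$ times its mean with probability at most $1/h$. So $\alpha^\top\hat\Theta\alpha\le CR\log^2h$.

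Let $\hat R=\hat\alpha^\top\hat\Theta\hat\alpha=\|\dot\theta\|^2$. Applying Cauchy–Schwarz to $R=\alpha^\top\hat\Theta\hat\alpha$ and to $\hat R=\hat\alpha^\top\Theta\alpha$ gives

$$\hat R\ge\frac{cR}{\log^2h},\qquad\|\hat\alpha\|_\Theta\ge\frac{\hat R}{\sqrt R}\ge\frac{c\sqrt{\hat R}}{\log h}. \tag{9}$$

**Step 3: the feature factor.** Condition on $\mathcal G$ from A.2, with $l=1$. Let $\Gamma$ be the $h\times N$ matrix with columns $g_1^1,\dots,g_N^1$. On an extended space there is a matrix $G$ with independent $\mathcal N(0,2\hat B^2)$ rows such that

$$H:=(I-P)\Gamma=(I-P)G.$$

The matrix $E=\Gamma-G=P\Gamma-PG$ is conditionally independent of $H$. Define a linear map on $h\times N$ matrices by

$$T(A)_{ki}=K^1_{0i}\,\phi'(z^1_{0,k})\,\phi'(z^1_{i,k})\,A_{ki}.$$

Then $\sqrt h\,\dot u_0^1=T(\Gamma)\hat\alpha$.

The conditional mean of $G^\top T(G)/h$ is $\hat B^2\operatorname{diag}(\hat m)$, where $\hat m_i=K^1_{0i}\hat D^1_{0i}$. That of $T(G)^\top T(G)/h$ is at most $(1+\gamma)K^1\circ\hat D^1\circ\hat B^2\preceq C\Theta$. Apply (8) to the rows of $(G,T(G))$. Simultaneously for all $\zeta,a\in\mathbb R^N$,

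$$\big|h^{-1}\langle G\zeta,T(G)a\rangle-\zeta^\top\hat B^2(\hat ma)\big|\le C\epsilon\|\zeta\|_\Theta\|a\|_\Theta,\qquad\|Ga\|+\|T(G)a\|\le C\sqrt h\,\|a\|_\Theta .$$

Let $P'$ project onto the range of $(I-P)T(E)$. Both $P$ and $P'$ have rank at most $N+1$, and $P'$ is conditionally independent of $H$. The operator norm bound for Gaussian matrices gives, for all $\zeta$,

$$\|PG\zeta\|+\|P'H\zeta\|\le C\sqrt{N\log h}\,\|\zeta\|_\Theta .$$

Take $\zeta=\hat m\hat\alpha$. By Step 1 and Lemma A.3, $\|\zeta\|_\Theta\asymp\|\hat\alpha\|_\Theta$. Expand

$$\langle H\zeta,T(\Gamma)\hat\alpha\rangle=\langle G\zeta,T(G)\hat\alpha\rangle-\langle PG\zeta,T(G)\hat\alpha\rangle+\langle P'H\zeta,T(E)\hat\alpha\rangle .$$

The left side is at most $Ch\|\hat\alpha\|_\Theta\|(I-P)\dot u_0^1\|$. Also $\|T(E)\hat\alpha\|\le\sqrt h\,(\|\dot u_0^1\|+C\|\hat\alpha\|_\Theta)$. Combining these estimates gives

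$$\|(I-P)\dot u_0^1\|\ge c\|\hat\alpha\|_\Theta-C\epsilon\|\dot u_0^1\| .$$

Since $\|\dot u_0^1\|\le C\sqrt{\hat R}$ and $\epsilon\log h$ is small, (9) lets us absorb the last term. Hence $\|(I-P)\dot u_0^1\|^2\ge cR/\log^4h$. This proves the bound on $\tau_1^2$. The variance bound follows by taking the expectation of the conditional variance. ∎

### A.6 Proof of Theorem 2.5

Constants may now depend on the data, and bounds hold with probability tending to one. Fix $\eta=1/10$. By (F1) applied to high moments, program vectors have Euclidean norm $O(\sqrt h)$ and maximum norm $O(h^\eta)$. Also $\|W^l\|_{\rm op}=O(\sqrt h)$.

Let $J_\theta$ be the Jacobian of the outputs at $x_0,\dots,x_N$, so that $\hat\Theta_\theta=J_\theta J_\theta^\top$. Vectors in $\mathbb R^N$ are extended by zero at index $0$. Step 1 follows [3, 20], and the parity cancellation in Step 2 goes back to [21, 22].

**Step 1: Lipschitz bounds.** In a ball of any fixed radius around $\theta_0$, the vectors $u^l$ and $\delta^l$ have norm $O(\sqrt h)$, and $z^l$ and $u^l$ are $O(1)$-Lipschitz in $\theta$. The map $g^{L-1}$ is $\sqrt2$-Lipschitz, and

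$$\|\delta^l(\theta)-\delta^l(\theta')\|\le\|g^l(\theta)-g^l(\theta')\|+C\|g^l(\theta')\|_\infty\|\theta-\theta'\|,$$

$$\|g^{l-1}(\theta)-g^{l-1}(\theta')\|\le C\|\delta^l(\theta)-\delta^l(\theta')\|+C\|\theta-\theta'\| .$$

Taking $\theta'=\theta_0$ shows that $\|g^l\|_\infty=O(h^\eta)$ throughout the ball. The same inequalities then show that $\delta^l$ is $O(h^\eta)$-Lipschitz. Hence $J_\theta$ is $O(h^{\eta-1/2})$-Lipschitz on the ball.

**Step 2: the kernel along gradient directions.** Let $\theta^\beta=\theta_0+J_{\theta_0}^\top\beta$. We claim that, uniformly for $\beta$ in a bounded subset of $\mathbb R^N$,

$$\hat\Theta_{\theta^\beta}=\hat\Theta+o_p(h^{-1/2}). \tag{10}$$

Let dots denote derivatives at $\theta_0$ in the direction $J_{\theta_0}^\top\beta$. They satisfy (6), with $\beta$ in place of $\hat\alpha$, and

$$\dot g_j^l=2h^{-1/2}\sum_i\beta_i\hat B^{l+1}_{ij}u_i^l+\sqrt{2/h}\,(W^{l+1})^\top\dot\delta_j^{l+1},\qquad\dot\delta^l=\phi'(z^l)\dot g^l+\phi''(z^l)g^l\dot z^l .$$

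The term containing $\dot\delta^{l+1}$ is absent for $l=L-1$. Each dotted vector is thus $h^{-1/2}$ times a combination of finitely many program vectors. The coefficients are linear in $\beta$ and polynomial in the entries of the $\hat K^l$ and $\hat B^l$. So dotted vectors have Euclidean norm $O(1)$ and maximum norm $O(h^{\eta-1/2})$.

For each vector $y$ of the network, write $y^\beta$ for its value at $\theta^\beta$ and $e(y)=y^\beta-y-\dot y$. We have $e(z^1)=0$ and

$$\|e(u^l)\|\le\|e(z^l)\|+C\|\dot z^l\|_\infty\|\dot z^l\|,\qquad\|e(z^{l+1})\|\le C\|e(u^l)\|+O(h^{-1/2}).$$

All forward remainders are therefore $O(h^{\eta-1/2})$.

In the backward pass, $e(g^{L-1})=0$ and $\|e(g^{l-1})\|\le C\|e(\delta^l)\|+O(h^{\eta-1/2})$. Dropping the layer index,

$$e(\delta)=\phi'(z^\beta)e(g)+\big(\phi'(z^\beta)-\phi'(z)\big)\dot g+g\big(\phi'(z^\beta)-\phi'(z)-\phi''(z)\dot z\big).$$

The second term has norm $O(h^{\eta-1/2})$. The third is bounded coordinatewise by

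$$C|g|\big(|e(z)|+\dot z^2+|\dot z|\mathbf 1\{|z|\le|\dot z|\}\big).$$

Its first two parts have norm $O(h^{2\eta-1/2})$. For any fixed $s>0$, the squared norm of the last part is at most a constant times a finite sum of averages $h^{-1}\sum_kg_k^2y_k^2\mathbf 1\{|z_k|\le s\}$, with $y$ a program vector. By (F1) these converge. Their limits vanish as $s\to0$, because the limit law of $z$ has no atom. By downward induction, all backward remainders are $o_p(1)$.

Inserting the expansions into $\hat\Theta=\sum_l\hat K^l\circ\hat B^l$ gives

$$\hat\Theta_{\theta^\beta}=\hat\Theta+h^{-1/2}\sum_i\beta_i\Xi_i+o_p(h^{-1/2}).$$

The entries of $\Xi_i$ are polynomials in coordinate averages of program vectors. By (F1) they converge in probability to constants.

Now replace $W^L$ by $-W^L$, which preserves the law of $\theta_0$. This fixes $z,u,\dot g,\dot\delta$ and negates $g,\delta,\dot z,\dot u$. It therefore negates $\Xi_i$. The limiting constants are zero, and (10) follows.

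**Step 3: the flow.** Gradient flow reads $d\theta_t/dt=J_{\theta_t}^\top r_t$, where $r_t$ is minus the gradient of the loss with respect to the centered training outputs. While $\theta_t$ stays in a fixed ball, Step 1 gives $\hat\Theta_{\theta_t}=\Theta+o_p(1)$.

For the MSE, $\|r_t\|$ then decays exponentially, since $\Theta\succ0$. For a fixed training time, Grönwall's inequality bounds $\|r_t\|$. In both cases $\int\|r_t\|\,dt$ and the length of the path are bounded independently of the radius. For a large enough radius, the flow never leaves the ball.

Let $\beta_t=\int_0^tr_s\,ds$. By Step 1, $\|\theta_t-\theta^{\beta_t}\|=O(h^{\eta-1/2})$, so the kernels at these two points differ by $O(h^{2\eta-1})$. With (10), this proves the drift bound. Integrating the output dynamics shows that the centered outputs equal $\hat\Theta\beta_t+o_p(h^{-1/2})$, uniformly in $t$.

For the MSE, the training outputs converge to $\mathcal Y$, so $\beta_\infty=\hat\alpha+o_p(h^{-1/2})$. For a fixed time, $\beta_t$ solves the equation of the linearized flow up to a forcing term $o_p(h^{-1/2})$, and Grönwall's inequality gives the same conclusion. Evaluating at $x_0$ finishes the proof. ∎

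### A.7 Proof of Corollary 3.1

For $\nu\ge2$, Chernoff's bound gives $\mathbb P(\chi_\nu^2/\nu\le s)\le\mathrm e\,s$. Also $\bar f(x_0)\to\mu(x_0)$ in probability. By (3), for every real $y$ and $b>0$,

$$\limsup_h\mathbb P\Big((y-\bar f(x_0))^2>b\,h\hat{\mathbb V}(x_0)\Big)\le\min\Big(1,\frac{C\,(y-\mu(x_0))^2}{b\,\sigma^2(x_0)R}\Big). \tag{11}$$

By the Schur complement formula, adding $(x_0,y)$ to the data increases $R$ by $(y-\mu(x_0))^2/\sigma^2(x_0)$.

(a) The quantity $R$ is the smallest squared $\mathcal H$-norm of an interpolant. For $y=f^*(x_0)$, the increase is therefore at most $\|f^*\|_{\mathcal H}^2-R$. Apply (11) with $b=t^2$.

(b) Let $R_n$ be the value of $R$ for the first $n$ pairs, and let $s_n=R_{n+1}/R_n-1$. Put $a=t^2/(CN)$. By (11) and the concavity of the logarithm, the limit superior of the $n$-th probability is at most

$$\min\Big(1,\frac{s_n}a\Big)\le\frac{\log(1+s_n)}{\log(1+a)}\le\Big(1+\frac1a\Big)\log\frac{R_{n+1}}{R_n}.$$

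The sum telescopes. We have $R_1=1/\Theta(1)$, and Lemma A.2 gives $R_{N+1}\le CN(\log(2N)/\Delta)^{p+1}$. Hence $\log(R_{N+1}/R_1)\le C\log(2N/\Delta)$. ∎

### A.8 Proof of Proposition 3.2

Place $x_0,x_1,x_2$ on a great circle, at angles $0,\varepsilon,2\varepsilon$. Choose the labels so that $\alpha=(1,-1)$. Constants depend only on $\gamma$.

For the ReLU, $D^1=1-\pi^{-1}\arccos(K^1/(1+\gamma))$, and $K^2$ is Lipschitz in $\rho$. As a function of the angle $t\ge0$, the NTK is therefore $\vartheta(t)=\vartheta(0)-\kappa t+O(t^2)$ with $\kappa>0$. The weights $(Q_1,Q_2)=\Theta(x_0,\mathcal X)\Theta(\mathcal X,\mathcal X)^{-1}$ satisfy

$$Q_1\pm Q_2=\frac{\vartheta(\varepsilon)\pm\vartheta(2\varepsilon)}{\vartheta(0)\pm\vartheta(\varepsilon)}=1+O(\varepsilon).$$

Hence $r:=(1,-Q_1,-Q_2)=(1,-1,0)+O(\varepsilon)$. It follows that $\sigma^2(x_0)=\|r\|_\Theta^2\sim2\kappa\varepsilon$ and $R\sim2\kappa\varepsilon$. It remains to show that the limiting variance is $O(\varepsilon^3)$.

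Since $r^\top\Theta$ vanishes at the training indices,

$$f^{\text{lin-c}}(x_0)-\mu(x_0)=r^\top(\hat\Theta-\Theta)\hat\alpha$$

whenever $\hat\Theta(\mathcal X,\mathcal X)$ is invertible. As in [8], the central limit theorem over neurons gives a Gaussian limit. Its variance is at most $4\,\mathbb E(r^\top T\alpha)^2$, where

$$T_{ij}=\phi(z_i)\phi(z_j)+a^2K^1_{ij}I_iI_j,\qquad z_i=z(i\varepsilon),\qquad I_i=\mathbf 1\{z_i>0\}.$$

Here $z(t)=b+\sqrt\gamma\,(w_1\cos t+w_2\sin t)$, and $a,b,w_1,w_2$ are independent standard Gaussians. Since $\phi$ is Lipschitz and $K^1_{ij}=1+\gamma+O(\varepsilon^2)$,

$$|r^\top T\alpha|\le Ca^2|I_0-I_1|\,|I_1-I_2|+C\varepsilon a^2|I_1-I_2|+C\varepsilon^2(a^2+b^2+w_1^2+w_2^2).$$

We have $\mathbb P(I_1\ne I_2)=O(\varepsilon)$, so the last two terms have second moment $O(\varepsilon^3)$.

If the first term is nonzero, then almost surely $z$ has two zeros in $[0,2\varepsilon]$, and $z'$ vanishes between them. For small $\varepsilon$ this forces

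$$|w_2|\le C\varepsilon|w_1|,\qquad|b+\sqrt\gamma\,w_1|\le C\varepsilon^2|w_1| .$$

Given $w_1$, this event has probability at most $C\varepsilon^3w_1^2$. Hence $\mathbb E(r^\top T\alpha)^2=O(\varepsilon^3)$. ∎
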